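# Fair Optimal Stopping without Knowing the Rewards: Exact Deadlines at Instance-Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator accepts or declines matches offered to several groups of agents, and each group has a deadline on its expected wait. Liu [2017] gave a characterization of the optimal policy for a known, common reward distribution. We correct that characterization and extend it to arbitrary group-specific distributions. Our main result then removes the assumption that the distributions are known. We construct one policy that meets every deadline exactly, for all reward distributions, after every possible record of arrivals and matches. With $M$ groups and bounded rewards, its regret over $T$ offers is $O(\sqrt{MT})$, which is minimax optimal. On regular instances its regret ranges from $\log T$ to $\sqrt T$. When the deadlines are costly, we prove a matching lower bound at the individual instance. An example shows that a gap in the rewards of one group can force regret of order $\sqrt T$, even though that group's own deadline is slack.

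## 1 INTRODUCTION

We study the delegated matching problem of Liu [2017]. Agents from several groups become available one at a time. A mediator sees the reward of matching the available agent, and either makes the match or waits. Two typical settings are:

- *Ride sharing*: a platform dispatches drivers from different neighborhoods.
- *Job matching*: an agency places candidates from different protected groups.

Matches take time, so the mediator prefers to decline low rewards. To protect groups whose rewards tend to be low, group $i$ is promised an expected wait of at most $\nu_i$.

Liu's policies keep this promise through thresholds computed from the reward distribution. A mediator who must learn the distribution faces a difficulty. An estimated threshold has an unknown acceptance probability, so it may break the promise. Long-run constraints allow such errors to be repaid later, but this does not help a group that is waiting now. We ask whether the promise can hold at every moment of learning, and at what cost.

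### 1.1 OUR RESULTS AND CONTRIBUTIONS

1. For known distributions, we give the exact feasibility condition and a necessary and sufficient condition for optimality (Lemma 4.1, Theorem 4.2). These replace Theorems 4.3 and 4.4 of [Liu, 2017] and need no side condition. The proportional rule stated there is not optimal in general (Section 5).
2. For unknown distributions, we give a policy that meets all deadlines conditionally on the record so far (Theorem 4.3). It needs no warm-up period and no slack in the constraints. Its regret is $O(\sqrt{MT})$ for bounded rewards. It is $O(M\log(1+T/M))$ for densities bounded above and below on an interval.
3. We prove a lower bound at each regular instance with costly deadlines (Theorem 4.4). It applies even to a policy designed for that instance, provided the policy remains fair on nearby ones.
4. We show that the guarantee cannot be strengthened to condition on past rewards without linear regret (Corollary 4.5).

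### 1.2 RELATED WORKS

For known distributions, Kennedy [1982] and Tan et al. [2010] study stopping under delay constraints. Liu, Chong and Shroff [2003] and Kulkarni and Rosenberg [2005] derive Lagrangian policies for scheduling with per-user guarantees. Theorem 4.2 uses this standard method. Our main contributions are Theorems 4.3 and 4.4.

For unknown distributions, our problem is a renewal optimization problem. Without constraints, Neely [2021] obtains regret $O(\sqrt T)$, and $O(\log T)$ under strong concavity, with matching examples; see also [Boursier et al., 2021]. With time-average constraints and a Slater condition, Neely [2024] meets the objective and the constraints to within $O(\epsilon)$ over $\Theta(\epsilon^{-2})$ tasks. Cayci et al. [2020] learn group-fair allocations of time. Kesselheim et al. [2014] use exchangeability to control the expected resource use of each round in online packing. These guarantees do not give an exact deadline conditional on past decisions.

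Scheduling by empirical ranks gives users fixed shares without knowledge of their distributions [Bonald, 2004; Patil and de Veciana, 2009]. The independence of sequential ranks is classical [Barndorff-Nielsen, 1963] and underlies online conformal prediction [Vovk et al., 2005]. We borrow these ideas. The additional difficulty here is that the shares must themselves be learned from the rewards being ranked.

Our regret exponents also occur in the multisecretary problem [Bray, 2025; Besbes et al., 2025]. There, Besbes et al. show that gaps in the distribution cost only logarithmic factors. Under our deadlines a gap can cost $\sqrt T$. Our lower bound uses a change of measure in the style of Le Cam's contiguity theory [van der Vaart, 1998].

Sections 2 and 3 set up the problem. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The remaining proofs are in the supplementary materials.

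## 2 PRELIMINARIES

There are $M$ groups. At epoch $n$ the mediator sees an offer $(I_n,Y_n)$, and offers are IID. The group $I_n$ equals $i$ with probability $p_i>0$. Given $I_n=i$, the reward $Y_n$ is distributed as an integrable variable $R_i\ge0$ with CDF $F_i$. Write $F=(F_1,\dots,F_M)$.

The mediator chooses $A_n=1$ (match) or $A_n=0$ (continue) and earns $A_nY_n$. The epoch lasts $d_n=\tau+A_n$, where $\tau>0$. Independent random inter-arrival times of mean $\tau$ give the same expectations, by Wald's identity.

A *policy* specifies the probability of matching as a function of the current offer and all earlier offers and decisions. This includes procedures with private random memory: averaging out the memory gives such a function, and the function does not depend on $F$.

### 2.1 UN-CONSTRAINED MATCHING: REVISIT

Define

$$Q_i(s)=\inf\{r:F_i(r)\ge1-s\},\qquad G_i(y)=\int_0^yQ_i(s)\,ds .$$

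The concave function $G_i(y)$ is the largest expected reward obtainable by accepting a fraction $y$ of the offers of group $i$. We call $y$ a *quota*. A real number $x$ is a *threshold for $y$* if $\Pr(R_i>x)\le y\le\Pr(R_i\ge x)$. Since $Q_i$ is nonincreasing,

$$G_i(y)\le xy+\mathbb E(R_i-x)^+, \tag{1}$$

with equality exactly when $x$ is a threshold for $y$.

Given quotas $q\in[0,1]^M$, the corresponding threshold rule randomizes at ties so as to meet them. Its mean epoch length and reward rate are

$$L(q)=\tau+\sum_ip_iq_i,\qquad \theta(q)=\frac{\sum_ip_iG_i(q_i)}{L(q)} .$$

The unconstrained optimum $\theta_0=\max_q\theta(q)$ solves $\sum_ip_i\mathbb E(R_i-\theta_0)^+=\theta_0\tau$ [Ferguson, 2006, Chapter 6].

## 3 FAIR SEQUENTIAL MATCHING

### 3.1 DELAY FAIR MATCHING

Fix finite deadlines $\nu_i>0$. The *record* $\mathcal H_n=\sigma(I_t,A_t:t\le n)$ lists who was available and who was matched. Let $W_{i,n}$ be the time from the end of epoch $n$ until the next match of group $i$ is completed. A policy is *fair for $F$* if

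$$\mathbb E[W_{i,n}\mid\mathcal H_n]\le\nu_i\quad\text{almost surely, for all } i\text{ and } n\ge0. \tag{2}$$

For a threshold rule the left side is $L(q)/(p_iq_i)$, so (2) is Liu's delay constraint. The fair quotas form the polytope

$$\mathcal Q=\{q\in[0,1]^M: g_i(q)\ge0\ \ \forall i\},\qquad g_i(q)=\nu_ip_iq_i-L(q).$$

For general policies we track the surplus $g_{i,t}=\nu_i\mathbf 1\{I_t=i\}A_t-d_t$.

**Lemma 3.1.** *Fix a fair policy and a group $i$, and put $V_t=\mathbb E[W_{i,t}\mid\mathcal H_t]\in[0,\nu_i]$. For $n<N$,*

$$\sum_{t=n+1}^Ng_{i,t}=V_N-V_n+\sum_{t=n+1}^N(s_t+\xi_t), \tag{3}$$

*where $s_t\ge0$ and $\xi_t=g_{i,t}-V_t-\mathbb E[g_{i,t}-V_t\mid\mathcal H_{t-1}]$. Given $\mathcal H_{t-1}$, the variable $\xi_t$ lies in an interval of length $3\nu_i$. In particular, the left side of (3) has expectation at least $-\nu_i$.*

*Proof.* Let $m_t=\mathbf 1\{I_t=i\}A_t$. Since $W_{i,t-1}=d_t+(1-m_t)W_{i,t}$, we have

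$$s_t:=\mathbb E[g_{i,t}-V_t\mid\mathcal H_{t-1}]+V_{t-1}=\mathbb E[m_t(\nu_i-V_t)\mid\mathcal H_{t-1}]\ge0 .$$

Summing $g_{i,t}-V_t+V_{t-1}=s_t+\xi_t$ gives (3). Finally, $g_{i,t}-V_t\in[-1-\tau-\nu_i,\nu_i]$, and (2) forces $\nu_i\ge1+\tau$. $\square$

### 3.2 UNKNOWN REWARD DISTRIBUTIONS

The mediator knows $p$, $\tau$ and $\nu$. A policy is *universally fair* if it is fair for every $F$. With $\theta^*=\max_{q\in\mathcal Q}\theta(q)$, the regret at $F$ is

$$\mathrm{Reg}(T)=\sum_{n=1}^T\mathbb E[\theta^*d_n-A_nY_n].$$

This is the reward lost relative to earning the optimal fair rate over the same expected time.

## 4 FAIR OPTIMAL MATCHING

### 4.1 WHEN IS FAIRNESS ACHIEVABLE?

**Lemma 4.1.** *A fair policy exists if and only if $\mathcal Q\neq\emptyset$, which holds if and only if*

$$\sum_i\frac1{\nu_i}+\frac{\tau}{\min_ip_i\nu_i}\le1. \tag{4}$$

*Proof.* For a fair policy let $\bar q_i=T^{-1}\sum_{n\le T}\Pr(A_n=1\mid I_n=i)$. Lemma 3.1 gives $g_i(\bar q)\ge-\nu_i/T$, so $\mathcal Q\ne\emptyset$ by compactness. Conversely, each $q\in\mathcal Q$ gives a fair threshold rule.

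If $q\in\mathcal Q$, then $L(q)\ge\tau+L(q)\sum_i1/\nu_i$ and $L(q)\le\min_ip_i\nu_i$. These imply (4). If (4) holds, then $q_i=\min_jp_j\nu_j/(p_i\nu_i)$ defines a point of $\mathcal Q$. $\square$

We assume (4) from now on. Equality is allowed.

### 4.2 RESULTS

**When the distributions are known:**

**Theorem 4.2.** *A vector $q^*\in\mathcal Q$ attains $\theta^*$ if and only if there are a number $c$ and thresholds $x_i$ for $q_i^*$ such that*

$$\begin{cases}x_i\le c\ \text{ for all } i,\text{ with equality whenever } g_i(q^*)>0,\\[2pt] \sum_ip_i\,\mathbb E(R_i-x_i)^+=c\,\tau .\end{cases} \tag{5}$$

*In that case $\theta^*=c-\sum_i(c-x_i)/\nu_i$. Every fair policy, including history-dependent ones, satisfies $\mathrm{Reg}(T)\ge-\sum_i(c-x_i)$.*

For continuous distributions, (5) gives

$$q_i^*=\max\Big\{1-F_i(c),\ \frac{L(q^*)}{p_i\nu_i}\Big\}.$$

Liu's proportional rule corresponds to the case in which the second term is the maximum for every group.

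**When the distributions are unknown:** The *pool policy* keeps a private pool $S_i$ and a released sample $B_i$ for each group. Both are initially empty. At epoch $n$ it acts as follows.

1. Compute $\hat G_i$ from the empirical distribution of $B_i$, with $\hat G_i=0$ if $B_i$ is empty. Let $q(n)$ be the lexicographically first maximizer of $\sum_ip_i\hat G_i(q_i)/L(q)$ over $\mathcal Q$.
2. Observe the offer, say from group $i$, and insert its reward into $S_i$. Let $k$ be the new size of $S_i$, and let $J$ be the rank of this reward from the top. Ties are ordered by independent uniform tags attached on arrival.
3. Draw $\omega$ uniformly from $(0,1)$. Match if and only if $J\le kq_i(n)+\omega$.
4. If this was an even-numbered arrival of group $i$, move a uniformly random element of $S_i$ to $B_i$.

To state the finer regret bounds, take an optimal $q^*$ and thresholds $x_i$ for $q_i^*$. Call $(q^*,x)$ a *supported optimum* if

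$$\Phi(q):=\sum_ip_i(\theta^*-x_i)(q_i-q_i^*)\ge0\qquad\text{for all }q\in\mathcal Q .$$

Every solution of (5) is supported (Supplement A). Call $F$ *regular with exponents $\alpha_i\in[0,1]$* if the rewards lie in $[0,1]$ and, for some supported optimum and some $\Lambda\ge1$,

$$\Lambda^{-1}|s-q_i^*|^{\alpha_i}\le|Q_i(s)-x_i|\le\Lambda|s-q_i^*|^{\alpha_i}\quad\text{for all } i \text{ and } s\in(0,1)\setminus\{q_i^*\}. \tag{6}$$

Define $\rho_\alpha(T)=\int_0^T(1+y)^{-(1+\alpha)/2}\,dy$. The main cases are:

| Rewards near $x_i$ | $\alpha_i$ | Order of $\rho_{\alpha_i}(T)$ |
|---|---|---|
| Density bounded above and below | $1$ | $\log T$ |
| Density of order $\lvert r-x_i\rvert^\beta$, $\beta>0$ | $1/(1+\beta)$ | $T^{\beta/(2+2\beta)}$ |
| No mass near $x_i$ | $0$ | $\sqrt T$ |

**Theorem 4.3.** *The pool policy has the following properties.*

*(a) It is universally fair.*

*(b) If rewards lie in $[0,1]$, then $\mathrm{Reg}(T)\le C\sqrt{MT}$, where $C$ depends only on $\tau$.*

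*(c) If $F$ is regular, then $\mathrm{Reg}(T)\le C\sum_i\rho_{\alpha_i}(p_iT)$, where $C$ depends only on $\tau$ and $\Lambda$.*

Suppose each $F_i$ is supported on a subinterval of $[0,1]$, with density bounded above and below there. Start from a solution of (5). Whenever $q_i^*=1$, raise $x_i$ to the bottom of the support, which can only increase $\Phi$. Then (6) holds with all $\alpha_i=1$, and the regret is $O(M\log(1+T/M))$. No non-degeneracy of the constraints is needed.

**Theorem 4.4.** *Let $F$ be regular with $\theta^*<\theta_0$, and let $j$ be any group with $q_j^*<1$. There are $c_1,C_1>0$, depending only on the instance, such that every universally fair policy satisfies, at $F$,*

$$\mathrm{Reg}(T)\ge c_1\rho_{\alpha_j}(T)-C_1\qquad\text{for all }T.$$

Suppose the smallest exponent belongs to a group that is sometimes declined. Then the two theorems match: at this instance, the pool policy is optimal up to a constant factor as $T\to\infty$. Group $j$ need not have a binding deadline.

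The last two results show that neither the conditioning in (2) nor the dependence on $M$ in part (b) can be improved.

**Corollary 4.5.** *Suppose a policy satisfies (2) for all distributions, with the past rewards added to $\mathcal H_n$. Then its regret is $\Omega(T)$ at every instance covered by Theorem 4.4.*

**Proposition 4.6.** *Let $p_i=1/M$, $\tau=1/4$, $\nu_i=3M/2$ and $T\ge M$. Every universally fair policy has $\mathrm{Reg}(T)\ge\sqrt{MT}/64-3M/2$ for some rewards in $[0,1]$.*

### 4.3 MAIN IDEAS OF THE PROOF

**(Theorem 4.3)** The rank of a new observation is independent of the unordered set that contains it. Decisions based on ranks therefore reveal nothing about the values in a pool. Releasing a random element reveals nothing about the remaining values either, provided we do not condition on which element was chosen.

The pool thus remains an IID sample given everything used to choose the quotas. As a result, the conditional acceptance probability is exactly $q_i(n)$. The pool and the released sample both grow linearly, so both are accurate enough for the optimal rate.

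**(Theorem 4.4)** Suppose a policy makes $o(\sqrt N)$ mistakes on group $j$ in $N$ epochs. The record then nearly reveals which rewards of that group were high.

Now change the frequency of high rewards by order $N^{-1/2}$. The likelihood ratio is nearly a function of the record. Hence, given the record, only the acceptance probability of group $j$ responds to the change. For one sign of the change, this pushes a binding deadline into violation. A fair policy must therefore make order $\sqrt N$ mistakes on group $j$, or pay for a comparable amount of slack.

## 5 COMPUTATION AND EXAMPLES

Each $\hat G_i$ is concave and piecewise linear. Step 1 of the pool policy is therefore a linear-fractional program of size $O(n+M)$, which reduces to a linear program.

Both examples below have $M=2$, $p_1=p_2=1/2$ and $\tau=1/4$.

**The proportional rule can be suboptimal.** Let both rewards be uniform on $[0,1]$, and let $\nu=(41/22,\,7)$. Take

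$$q^*=(11/13,\ 3/13),\qquad x=(2/13,\ 10/13),\qquad c=10/13 .$$

Then $L(q^*)=41/52$, and the expected waits are $41/22$ and $41/6<7$. Both sides of the equation in (5) equal $5/26$. So $q^*$ is optimal, with $\theta^*=18/41<\theta_0=1/2$. It is the only optimum, because each $G_i$ is strictly concave.

In the notation of [Liu, 2017], $\nu_{\mathcal U}=287/195<3/2=\nu^*$. The side condition of Theorem 4.3 there also holds: it reads $113/308\le x^*_{\mathcal U}$, and the proof gives $x^*_{\mathcal U}\approx0.499$. That theorem prescribes $q_1/q_2=154/41$, whereas maximizing the reward rate requires $q_1/q_2=11/3$.

By Theorems 4.3 and 4.4 above, the best regret of a universally fair policy at this instance is $\Theta(\log T)$.

**A group with a slack deadline can determine the regret.** Let $R_1$ be uniform on $[0,1]$, let $R_2$ be uniform on $\{0,1\}$, and let $\nu=(7/3,\,7)$. Then (5) holds with

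$$q^*=(3/4,\ 1/2),\qquad x=(1/4,\ 25/32),\qquad c=25/32 .$$

Here $\theta^*=31/56<7/12=\theta(1/2,1/2)$, and the exponents are $(1,0)$. Group 2 waits only $7/2$ on average, and its optimal rule is simply to accept reward 1. Nevertheless, the best regret of a universally fair policy at this instance is $\Theta(\sqrt T)$.

## 6 CONCLUSION

Expected deadlines can be met exactly, after every record, without knowing the reward distributions. We determined the cost of doing so up to constants, both in the worst case and at a broad class of individual instances.

Our results assume known arrival probabilities and concern delay constraints only. The instance-wise bounds exclude atoms at the optimal thresholds. Unknown arrival probabilities, reward guarantees and exact leading constants remain open.

## Supplementary materials

### A. Proof of Theorem 4.2

**Sufficiency.** Assume (5). Put $\lambda_i=(c-x_i)/\nu_i\ge0$ and $\vartheta=c-\sum_i\lambda_i$. By (1), every $q\in[0,1]^M$ satisfies

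$$\sum_ip_iG_i(q_i)\le c\tau+\sum_ip_ix_iq_i=\vartheta L(q)-\sum_i\lambda_ig_i(q).$$

At $q^*$ there is equality and the last sum vanishes. Hence $q^*$ is optimal and $\vartheta=\theta^*$.

The affine functions $\Phi$ and $\sum_i\lambda_ig_i$ have the same linear part, and both vanish at $q^*$. They are therefore equal, so $(q^*,x)$ is supported.

**Necessity.** Let $q^*$ be optimal. It maximizes the concave function $\sum_ip_iG_i(q_i)-\theta^*L(q)$ over $\mathcal Q$. Extend each $G_i$ by the constant $G_i(1)$ on $(1,\infty)$, which preserves concavity. All $q_i^*$ are positive, so $q^*$ is interior to the extended domain.

The first-order condition over a polyhedron [Rockafellar, 1970, Theorem 27.4] now gives supergradients $x_i'$ of $G_i$ at $q_i^*$ such that

$$\sum_ip_i(\theta^*-x_i')(q_i-q_i^*)\ge0\qquad\text{on }\mathcal Q .$$

By (1), each $x_i'$ is a threshold for $q_i^*$. Linear programming duality gives $\lambda_i,\beta_i\ge0$ with

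$$\theta^*-x_i'=\lambda_i\nu_i-\sum_k\lambda_k-\beta_i,\qquad \lambda_ig_i(q^*)=0,\qquad\beta_i(1-q_i^*)=0 .$$

Put $c=\theta^*+\sum_k\lambda_k$ and $x_i=x_i'-\beta_i=c-\lambda_i\nu_i$. This is still a threshold for $q_i^*$, because $\beta_i>0$ only when $q_i^*=1$. The first line of (5) follows. For the second, write $L^*=L(q^*)$ and use equality in (1):

$$\sum_ip_i\mathbb E(R_i-x_i)^+=\theta^*L^*-\sum_ip_ix_iq_i^*=\theta^*L^*-c(L^*-\tau)+L^*\sum_i\lambda_i=c\tau .$$

**General policies.** Let $x$ be any vector of thresholds for an optimal $q^*$. For any policy define $\bar q_i(n)=\Pr(A_n=1\mid I_n=i)$ and

$$\psi_n=(Y_n-x_{I_n})^+-(Y_n-x_{I_n})A_n\ge0 .$$

Equality in (1) gives $\theta^*L^*=\sum_ip_ix_iq_i^*+\mathbb E(Y_n-x_{I_n})^+$. Therefore

$$\mathrm{Reg}(T)=\sum_{n=1}^T\big[\Phi(\bar q(n))+\mathbb E\psi_n\big]. \tag{7}$$

For a solution of (5), we have $\Phi(\bar q(n))=\sum_i\lambda_i\mathbb Eg_{i,n}$. If the policy is fair, Lemma 3.1 yields

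$$\mathrm{Reg}(T)\ge\sum_{n=1}^T\mathbb E\psi_n-\sum_i(c-x_i). \tag{8}$$

This proves the last claim. $\square$

### B. Proof of Theorem 4.3

To a reward $r$ of group $i$ with tag $\zeta$, assign the value

$$U=\Pr(R_i>r)+\zeta\Pr(R_i=r).$$

These values are independent and uniform on $(0,1)$, and $r=Q_i(U)$ almost surely. Ranking rewards from the top, with ties ordered by increasing tag, is the same as ranking the values $U$ from the bottom. We describe pools and samples by these values. The policy does not need to know them.

Let $\mathcal F_n$ be generated by the groups, the ranks $J$, the variables $\omega$ and the released values of the first $n$ epochs. The arrival epoch of a released element, and its rank at release, are not included. Then $q(n)$ is $\mathcal F_{n-1}$-measurable, and $\mathcal H_n\subseteq\mathcal F_n$.

**Lemma B.1.** *Given $\mathcal F_n$, the unordered pools are independent, and each $S_i$ is distributed as a set of $|S_i|$ independent uniform variables. Given the sequence of arriving groups, all released values are independent and uniform.*

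*Proof.* Condition on the sequence of groups, which fixes all sizes. We use induction on $n$.

Inserting the new value into its pool gives a set of $k$ independent uniforms. By symmetry, the rank $J$ of the new value is uniform on $\{1,\dots,k\}$ and independent of this set. Conditioning further on $J$ and $\omega$ thus leaves the joint law of the pools unchanged.

Next, listing this set in a fresh uniformly random order gives a sequence of $k$ independent uniforms. Step 4 can be carried out by releasing the first term. That term is uniform, and it is independent of the remaining set, of the other pools and of everything conditioned on so far. This proves both claims. $\square$

**Lemma B.2.** *Given $\mathcal F_{n-1}$ and $I_n=i$, the offer is accepted exactly when $U<\Theta_i$, for a variable $\Theta_i\in[0,1]$ independent of its value $U$. The conditional mean of $\Theta_i$ is $q_i(n)$. Its conditional variance is at most $1/k_i$, where $k_i$ is the pool size after insertion.*

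*Proof.* Write $k=k_i$ and $l=\lfloor kq_i(n)+\omega\rfloor$. Then $l$ has mean $kq_i(n)$ and variance at most $1/4$. Let $\Theta_i$ be the $l$-th smallest of the $k-1$ old values, taken to be $0$ if $l=0$ and $1$ if $l=k$. Then $J\le l$ exactly when $U<\Theta_i$.

By Lemma B.1, given $l$, the variable $\Theta_i$ has mean $l/k$ and variance at most $1/(4(k+1))$. Its total variance is at most $1/(4(k+1))+1/(4k^2)\le1/k$. $\square$

**Part (a).** By Lemma B.2,

$$\mathbb E[g_{i,t}\mid\mathcal F_{t-1}]=g_i(q(t))\ge0 .$$

Let $\sigma$ be the first epoch after $n$ in which group $i$ is matched. For $N>n$, optional stopping gives

$$\mathbb E\Big[\sum_{t=n+1}^{\sigma\wedge N}d_t\ \Big|\ \mathcal F_n\Big]\le\nu_i\Pr(\sigma\le N\mid\mathcal F_n)\le\nu_i .$$

Letting $N\to\infty$ and then conditioning on $\mathcal H_n$ proves (2).

**Estimates for (b) and (c).** Fix $n$. Write $q=q(n)$ and $\delta_i=q_i-q_i^*$. Let $D_i$ be the Kolmogorov distance between the empirical law of the released values of group $i$ and the uniform law. Set $D_i=1$ if there are none. Since rewards lie in $[0,1]$,

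$$\|\hat G_i-G_i\|_\infty\le\int_0^1|\hat Q_i-Q_i|=\int_0^1|\hat F_i-F_i|\le D_i .$$

For a sample of size $m\ge1$, Massart [1990] gives $\Pr(D_i>y)\le2e^{-2my^2}$, so $\mathbb ED_i^2\le1/m$. If group $i$ has arrived $N_i$ times before epoch $n$, then $m=\lfloor N_i/2\rfloor$ and $k_i=\lceil N_i/2\rceil+1$. The binomial variable $N_i$ satisfies $\mathbb E[1/(N_i+1)]\le1/(np_i)$. By Jensen's inequality, for $\kappa\in[1,2]$ and an absolute constant $C$,

$$\mathbb E\big[D_i^\kappa+k_i^{-\kappa/2}\big]\le C(1+np_i)^{-\kappa/2}. \tag{9}$$

Put $\eta=\sum_ip_i(\hat G_i-G_i)(q_i^*)$, so that $|\eta|\le\sum_ip_iD_i$. Since $q^*$ is feasible in step 1,

$$\sum_ip_i\hat G_i(q_i)\ge(\theta^*+\eta/L^*)\,L(q), \tag{10}$$

and there is equality when $q$ is replaced by $q^*$. By Lemma B.2, the regret of epoch $n$ given $\mathcal F_{n-1}$ is

$$r_n=\theta^*L(q)-\sum_ip_i\,\mathbb E[G_i(\Theta_i)\mid\mathcal F_{n-1}].$$

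**Part (b).** Each $G_i$ is 1-Lipschitz, and $L(q)/L^*\le1+1/\tau$. Lemma B.2 and (10) therefore give

$$r_n\le(2+1/\tau)\sum_ip_iD_i+\sum_ip_ik_i^{-1/2}.$$

By (9), $\mathbb Er_n\le C\sum_i\sqrt{p_i/n}\le C\sqrt{M/n}$. Summing over $n$ proves (b).

**Part (c).** Put $\kappa_i=1+\alpha_i$ and

$$\ell_i(y)=\int_{q_i^*}^y(x_i-Q_i(s))\,ds,\qquad\hat\ell_i(y)=\int_{q_i^*}^y(x_i-\hat Q_i(s))\,ds .$$

By (6), $0\le\ell_i(y)\le\Lambda|y-q_i^*|^{\kappa_i}$. Using the mean and variance of $\Theta_i$,

$$r_n=\Phi(q)+\sum_ip_i\mathbb E[\ell_i(\Theta_i)\mid\mathcal F_{n-1}]\le\Phi(q)+2\Lambda\sum_ip_i\big(|\delta_i|^{\kappa_i}+k_i^{-\kappa_i/2}\big). \tag{11}$$

We claim that, almost surely,

$$\hat\ell_i(q_i)\ge\frac{|\delta_i|^{\kappa_i}}{4\Lambda}-4\Lambda D_i^{\kappa_i}. \tag{12}$$

For an empty sample, this follows from $|x_i|\le1+\Lambda$ and $D_i=1$. Otherwise, for almost every $s$ we have $\hat Q_i(s)=Q_i(\hat U(s))$, where $\hat U$ is the empirical quantile function of the released values. It satisfies $|\hat U(s)-s|\le D_i$.

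Suppose $\delta_i>0$, and write $y=s-q_i^*>0$. If $y>2D_i$, then $\hat U(s)-q_i^*>y/2$, so (6) gives $x_i-\hat Q_i(s)\ge y^{\alpha_i}/(2\Lambda)$. If $y\le2D_i$, then $\hat U(s)\ge q_i^*-D_i$, so $x_i-\hat Q_i(s)\ge-\Lambda D_i^{\alpha_i}$. Integrating over $0<y<\delta_i$ gives (12). The case $\delta_i<0$ is symmetric.

Subtracting from (10) its equality case at $q^*$ yields

$$\Phi(q)+\sum_ip_i\hat\ell_i(q_i)\le\frac{|\eta|}{\tau}\sum_ip_i|\delta_i|\le\frac1{8\Lambda}\sum_ip_i\delta_i^2+\frac{2\Lambda\eta^2}{\tau^2}.$$

Now $\delta_i^2\le|\delta_i|^{\kappa_i}$ and $\eta^2\le\sum_ip_iD_i^{\kappa_i}$. With (12), this gives

$$\Phi(q)+\frac1{8\Lambda}\sum_ip_i|\delta_i|^{\kappa_i}\le\Big(4\Lambda+\frac{2\Lambda}{\tau^2}\Big)\sum_ip_iD_i^{\kappa_i}.$$

Since $q\in\mathcal Q$, we have $\Phi(q)\ge0$. Combining the last display with (11) and (9),

$$\mathbb Er_n\le C\sum_ip_i(1+np_i)^{-\kappa_i/2}.$$

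The sum over $n\le T$ is at most $C\sum_i\rho_{\alpha_i}(p_iT)$. $\square$

### C. Proof of Theorem 4.4

Fix the supported optimum in (6), and write $\alpha=\alpha_j$. By (6), no $R_k$ has an atom at $x_k$. The ideal decision $A_t^*=\mathbf 1\{Y_t>x_{I_t}\}$ therefore has quotas $q^*$. Call epoch $t$ a *mistake* if $A_t\ne A_t^*$. Then

$$\psi_t=|Y_t-x_{I_t}|\,\mathbf 1\{A_t\ne A_t^*\}.$$

Since $\Phi\ge0$ on $\mathcal Q$, linear programming duality gives $\lambda\ge0$ with $\Phi\ge\sum_k\lambda_kg_k$ on $[0,1]^M$. If $\lambda=0$, then (7) shows that no threshold rule has rate above $\theta^*$. This contradicts $\theta^*<\theta_0$.

Fix $i$ with $\lambda_i>0$, and write $\nu=\nu_i$. Evaluating the inequality at $q^*$ shows that $g_i(q^*)=0$. Let $V_t,s_t,\xi_t$ be as in Lemma 3.1 for group $i$ under $F$, and define

$$\mathrm{Cost}(n,N)=\sum_{t=n+1}^N\mathbb E[\psi_t+\lambda_is_t].$$

All terms are nonnegative. By (7) and (3),

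$$\mathrm{Reg}(T)\ge\mathrm{Cost}(0,T)-\sum_k\lambda_k\nu_k. \tag{13}$$

**Nearby instances.** Put

$$b=p_j\big(\nu\mathbf 1\{i=j\}-1\big)q_j^*(1-q_j^*),\qquad h_N=-\frac{7\nu}{b\sqrt N}.$$

Here $b\ne0$, because $\nu>1$ and $0<q_j^*<1$. For all $N$ with $|h_N|\le1/2$, let $F^{(N)}$ be obtained from $F$ by reweighting the law of $R_j$ with the density

$$1+h_N\big(\mathbf 1\{r>x_j\}-q_j^*\big).$$

We use fairness only for $F$ and for these countably many instances.

**Lemma C.1.** *There are $c_0>0$ and a positive integer $K$ such that every policy fair for $F$ and all $F^{(N)}$ satisfies*

$$\mathrm{Cost}(n,N)\ge c_0N^{(1-\alpha)/2}\qquad\text{whenever } n\ge0 \text{ and } N\ge K(n+1).$$

*Proof.* Suppose not. Then there is a sequence of such policies and pairs $(n,N)$ with

$$N/(n+1)\to\infty,\qquad\mathrm{Cost}(n,N)=o\big(N^{(1-\alpha)/2}\big).$$

All limits are along this sequence. Sums run over $n<t\le N$, and $h=h_N$. The symbols $\mathbb P$ and $\mathbb E$ refer to the instance $F$.

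*Step 1: mistakes are rare.* Let $\epsilon_k$ be the average over the window of $\mathbb P(A_t\ne A_t^*\mid I_t=k)$. By (6), on any event of probability $\epsilon$, the integral of $|R_k-x_k|$ is at least

$$\Lambda^{-1}\int_{-\epsilon/2}^{\epsilon/2}|y|^{\alpha_k}\,dy\ge\frac{\epsilon^{1+\alpha_k}}{4\Lambda}.$$

Jensen's inequality gives $(N-n)p_k\epsilon_k^{1+\alpha_k}\le4\Lambda\,\mathrm{Cost}(n,N)$. Together with the definition of the cost, this shows that

$$\epsilon_k\to0\ \text{ for all } k,\qquad\epsilon_j=o(N^{-1/2}),\qquad\sum\mathbb Es_t=o(\sqrt N). \tag{14}$$

*Step 2: the expected wait is usually close to $\nu$.* Put $\Delta_t=\nu-V_t\ge0$, and fix an integer $r$. Under the ideal decisions, the part of $W_{i,t}$ spent in the next $r$ epochs has expectation

$$L^*\sum_{l=0}^{r-1}(1-p_iq_i^*)^l=\nu\big(1-(1-p_iq_i^*)^r\big),$$

since $g_i(q^*)=0$. This part is at most $r(1+\tau)$. It has the same value under the actual decisions unless a mistake occurs. Hence

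$$\mathbb E\Delta_t\le\nu(1-p_iq_i^*)^r+r(1+\tau)\sum_{l=1}^r\mathbb P(A_{t+l}\ne A_{t+l}^*).$$

Use this bound for $t\le N-r$, and use $\Delta_t\le\nu$ for the last $r$ epochs. Applying (14), and then letting $r\to\infty$, gives

$$\sum\mathbb E\Delta_t=o(N). \tag{15}$$

*Step 3: the likelihood ratio is nearly a function of the record.* Put $\pi_t=\mathbb P(A_t=1\mid\mathcal H_{t-1},I_t=j)$, and define

$$X_t=\mathbf 1\{I_t=j\}(A_t^*-q_j^*),\qquad\tilde X_t=\mathbf 1\{I_t=j\}(A_t-\pi_t),$$

$$Z=\prod_{t=1}^N(1+hX_t),\qquad\tilde Z=\prod_{t=n+1}^N(1+h\tilde X_t).$$

The law of the first $N$ epochs under $F^{(N)}$ is $\mathbb P'=Z\,\mathbb P$. The $\tilde X_t$ are martingale differences for the record, so $\tilde{\mathbb P}=\tilde Z\,\mathbb P$ is also a probability measure. Both densities have second moment at most $(1+h^2)^N=O(1)$.

The new offer is independent of $\mathcal H_{t-1}$, so

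$$\mathbb E|\pi_t-q_j^*|\le\mathbb P(A_t\ne A_t^*\mid I_t=j).$$

By (14),

$$\sum\mathbb E|\pi_t-q_j^*|=o(\sqrt N),\qquad\sum\mathbb E|X_t-\tilde X_t|=o(\sqrt N). \tag{16}$$

The product of the first $n$ factors of $Z$ tends to $1$ in $L^2$, because $nh^2\to0$. The logarithm of the remaining product differs from $\log\tilde Z$ by at most $2|h|\sum|X_t-\tilde X_t|$. Thus $Z/\tilde Z\to1$ in probability.

The bounded second moments now give $\mathbb E|Z-\tilde Z|\to0$. So the total variation distance between $\mathbb P'$ and $\tilde{\mathbb P}$ tends to zero. By the Cauchy–Schwarz inequality, events of vanishing $\mathbb P$-probability also have vanishing $\tilde{\mathbb P}$-probability.

*Step 4: the surplus separates the two laws.* Put $\Gamma=\sum g_{i,t}$ and

$$E=\{\Gamma<-\nu-3\nu\sqrt N\}.$$

The policy is fair for $F^{(N)}$, so Lemma 3.1 applies under that instance. It bounds $\Gamma$ below by $-\nu$ plus a centered variable of variance at most $9\nu^2N/4$. Chebyshev's inequality gives $\mathbb P'(E)\le1/4$.

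Now consider the decomposition (3) for $F$, under the measure $\tilde{\mathbb P}$. The variable $\xi_t$ has conditional mean

$$\begin{aligned}\mu_t&=h\,\mathbb E[\xi_t\tilde X_t\mid\mathcal H_{t-1}]=h\,\mathbb E[(g_{i,t}+\Delta_t)\tilde X_t\mid\mathcal H_{t-1}]\\&=h\,p_j\big(\nu\mathbf 1\{i=j\}-1\big)\pi_t(1-\pi_t)+h\,\mathbb E[\Delta_t\tilde X_t\mid\mathcal H_{t-1}].\end{aligned}$$

By (14), (15) and (16),

$$N^{-1/2}\Big(V_N-V_n+\sum(s_t+\mu_t)\Big)\to-7\nu$$

in $\mathbb P$-probability, and hence in $\tilde{\mathbb P}$-probability.

The rest of $\Gamma$ is $\sum(\xi_t-\mu_t)$. Under $\tilde{\mathbb P}$ this is a sum of martingale differences, with variance at most $9\nu^2N/4$. It is therefore at most $3\nu\sqrt N$ with probability at least $3/4$. It follows that $\tilde{\mathbb P}(E)\ge3/4-o(1)$. Since $\mathbb P'(E)\le1/4$, this contradicts Step 3. $\square$

If $\alpha<1$, apply the lemma to the window $(0,T]$. If $\alpha=1$, apply it to each window $((2K)^l,(2K)^{l+1}]$, $l\ge0$, contained in $(0,T]$. There are order $\log T$ such windows, and each costs at least $c_0$. In both cases (13) proves the theorem, with small $T$ absorbed into $C_1$. The constants do not depend on the policy. $\square$

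### D. Proofs of Corollary 4.5 and Proposition 4.6

**Corollary 4.5.** Choose an integer $w$ with $c_1\rho_{\alpha_j}(w)-C_1\ge1$. Condition on all offers and decisions up to some epoch.

The instances $F$ and $F^{(N)}$ form a countable family, and they give mutually absolutely continuous laws to this history. So, for almost every history, the continuation policy is fair for all of them. By Supplement C, its regret over the next $w$ epochs is at least $1$. Over any shorter period its regret is at least $-C_1$. Summing over consecutive blocks gives $\mathrm{Reg}(T)\ge\lfloor T/w\rfloor-C_1$. $\square$

**Proposition 4.6.** We use Assouad's method. Put $\epsilon=\frac14\sqrt{M/T}$, and give each group one of two types:

| Type | $\Pr(R=1)$ | $\Pr(R=\frac12)$ | $\Pr(R=\frac14)$ | $\Pr(R=0)$ | $x_i$ |
|---|---|---|---|---|---|
| $+$ | $\frac14$ | $\frac14$ | $\epsilon$ | $\frac12-\epsilon$ | $\frac12$ |
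| $-$ | $\frac14$ | $\frac14-\epsilon$ | $\epsilon$ | $\frac12$ | $0$ |

The quotas $q_i^*=1/2$ make all deadlines tight, and each $x_i$ is a threshold for $q_i^*$. For every assignment of types,

$$c=4\sum_ip_i\mathbb E(R_i-x_i)^+\in[1/2,\,3/2].$$

Thus (5) holds, and (8) gives $\mathrm{Reg}(T)\ge\sum_n\mathbb E\psi_n-3M/2$.

An offer of reward $1/4$ contributes $1/4$ to $\psi_n$ if it is accepted from a group of type $+$, or declined from a group of type $-$. The $\chi^2$ divergence of type $-$ from type $+$ is at most $8\epsilon^2$. Switching one group's type therefore changes the law of any history of at most $T$ epochs by at most $8\epsilon^2T/M=1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is at most $1/2$.

Choose the types independently and uniformly. Each offer of reward $1/4$ is then decided wrongly with probability at least $1/4$. Such an offer occurs with probability $\epsilon$ in each epoch. The average of $\sum_n\mathbb E\psi_n$ over the types is therefore at least $\epsilon T/16=\sqrt{MT}/64$. $\square$
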